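\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\trans}{^{\scriptscriptstyle\sf T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\begin{center}
{\large\bf A Martingale Proof of Asymptotic Normality in a Semiparametric Joint Model for a Longitudinal Surrogate and a Terminal Event}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a longitudinal surrogate stops being measured at death or kidney failure, an estimate of the treatment effect on it has to account for that event. Wang, Zhou, Parast and Greene (2024) gave a closed form estimator and outlined a proof of its asymptotic normality by the functional delta method. In this paper, we give a complete proof that uses neither that method nor Donsker classes. If each subject is followed on the time scale of its Cox residual, the weights in the estimating equation are predictable, random denominators included, and an elementary martingale inequality applies. We obtain the same influence function and covariance matrix, for discrete or continuous covariates, with no lower bound on the denominators. A counterexample shows that the three regularity conditions originally listed are not sufficient. We add the differentiability needed to define the covariance, a condition against tied risk scores, and a condition on visits and follow-up.

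\vspace{10pt}
\noindent{\it Keywords}: asymptotic normality; Cox model; joint modeling; longitudinal outcome; martingale; terminal event
\end{abstract}

\section{Introduction}

Trials in chronic kidney disease often judge a treatment by its effect on the slope of the glomerular filtration rate. The patients who decline fastest tend to be the first to die or reach kidney failure, so those still being measured in the two arms are not comparable. Wang et al.\ (2024) restore comparability by matching each patient to patients of lower risk who have survived the same cumulative hazard. Their main theorem states that the resulting estimator is asymptotically normal. The closest earlier constructions are those of Zeng \& Cai (2010) for recurrent events and Sun et al.\ (2012) for longitudinal data.

The theorem is delicate because the estimating function is built from ratios of sums over comparison sets, and these sets depend discontinuously on a fitted Cox model. The only proof we know is the outline of Wang et al.\ (2024), which linearizes the ratios by the functional delta method. Three things would be needed to complete it. The first is an empirical process theorem that is uniform over sets indexed by a monotone function. The second is a treatment of denominators near zero, which occur whenever the risk score is continuous. The third is a justification for replacing covariate averages by their limits in a sum scaled by $n^{-1/2}$, where consistency alone is not enough.

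In this paper, we avoid linearizing the ratios. For a fixed value of the Cox parameters, the estimating function is exactly the sum of conditionally independent noise, a martingale and an explicit drift. The comparison sets enter only as weights, so a crude law of large numbers for the weights suffices. The fitted Cox parameters are handled by rounding and a union bound.

The tools are classical. Identity (\ref{key}) below is the hazard representation of Ritov \& Wellner (1988) and Efron \& Johnstone (1990). Martingales on a residual time scale are familiar from rank regression (Tsiatis, 1990), and rounding a preliminary estimator is a device of Le Cam (1960). Lemma 1 is a standard exponential bound; see Fan et al.\ (2015) for discrete time versions. The use of tightness in the last step is in the spirit of van der Vaart \& Wellner (2007).

\section{The Joint Model and Its Estimator}

\subsection{Notation and Model}

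Let $Z=(A,Z_{-1}\trans)\trans$ hold the treatment indicator and the other baseline covariates, and put $X(t)=(A,At,Z_{-1}\trans)\trans$. The terminal event occurs at $D$ and censoring at $C\le\tau$, where $\tau$ is the end of the study. Write $T=C\wedge D$, $\delta=I(D<C)$ and $R(t)=I(T\ge t)$. The outcome $Y(t)$ is recorded up to $T$ at the jumps of a visit process $N(t)$. With $r=\eta_0\trans Z$ denoting the risk score, the model is
\begin{equation}
\lambda(t\mid Z)=\lambda_0(t)e^{r},\qquad E\{dN(t)\}=d\mu_0(t),\qquad
Y(t)=\alpha_0(t,v)+\beta_0\trans X(t)+e(t).
\end{equation}
Here $\alpha_0$ is unspecified and $e(\cdot)$ has mean zero. The latent variable $v$ may depend in any way on the unit exponential residual $\zeta=\Lambda_0(D)e^r$, where $\Lambda_0$ is the cumulative baseline hazard. As in the derivation of the estimating equation by Wang et al.\ (2024), the four objects $(v,\zeta)$, $(Z,C)$, $e(\cdot)$ and $N(\cdot)$ are independent. Unmarked integrals are over $[0,\tau]$.

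\subsection{Estimation}

For $\theta=(\eta,\Lambda)$, subject $j$ is in the comparison set $B_i(t)$ of subject $i$ when
\begin{equation}\label{phi}
\Phi_{ij}(t)=R_j(t)\,I\big\{\eta\trans Z_j\le\eta\trans Z_i,\ \
\Lambda(T_j)e^{\eta\trans Z_j}\ge\Lambda(t)e^{\eta\trans Z_i}\big\}
\end{equation}
equals one. Let $S_i=\sum_j\Phi_{ij}$ and $\bar X_i=\sum_j\Phi_{ij}X_j/S_i$, and define the weights
\begin{equation}
b_{ij}(t)=R_i(t)\{X_i(t)-\bar X_i(t)\}\Big\{I(i=j)-\frac{\Phi_{ij}(t)}{S_i(t)}\Big\},
\qquad W_j(t)=\sum_i b_{ij}(t).
\end{equation}
Note that $i\in B_i(t)$ whenever $R_i(t)=1$, and that $\sum_j b_{ij}=0$. A hat denotes evaluation at $\widehat\theta=(\widehat\eta,\widehat\Lambda)$, the partial likelihood and Breslow estimators. The estimator $\widehat\beta$ of Wang et al.\ (2024) solves $\sum_j\int\widehat W_j(Y_j-\beta\trans X_j)\,dN_j=0$. With $dM_j=(Y_j-\beta_0\trans X_j)\,dN_j$, this gives
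\begin{equation}\label{closed}
\widehat\beta-\beta_0=\Big(\sum_j\int\widehat W_jX_j\trans dN_j\Big)^{-1}U(\widehat\theta),
\qquad U(\theta)=\sum_j\int W_j\,dM_j .
\end{equation}

\noindent{\bf Remark 1.} The weak inequalities in (\ref{phi}) are those with which Wang et al.\ (2024) define the limiting covariance. Their main text prints strict inequalities, which would leave the subjects of lowest risk with empty comparison sets. The factor $R_j(t)$ ensures that only observed outcomes are used. It is redundant when $\Lambda$ is strictly increasing, and the proof is the same without it.

\subsection{Asymptotic Properties}

\noindent{\bf Theorem 1.} {\it Suppose that conditions (C1)--(C6) of the Appendix hold, and let $\bA$ and $\xi_j$ be as defined there. The $\xi_j$ are independent and identically distributed with mean zero and finite covariance $\Sigma$, and
$$n^{1/2}(\widehat\beta-\beta_0)=\bA^{-1}n^{-1/2}\sum_{j=1}^n\xi_j+o_p(1)
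\ \stackrel{d}{\longrightarrow}\ N\{0,\bA^{-1}\Sigma(\bA\trans)^{-1}\}.$$}

The proof, given in the Appendix, rests on one identity. Let
$$m(t,x)=E\{\alpha_0(t,v)\mid\zeta=x\},\qquad h(t,x)=E\{\alpha_0(t,v)\mid\zeta\ge x\},$$
and let $\G$ be generated by the survival data $(Z_j,T_j,\delta_j)$, $j\le n$. Then $E\{dM_j(t)\mid\G\}=m_j(t)\,d\mu_0(t)$, where $m_j(t)$ is $\delta_jm+(1-\delta_j)h$ evaluated at $(t,\Lambda_0(T_j)e^{r_j})$. Let $M_j^D(y)=\delta_jI(T_j\le y)-\int_0^yR_je^{r_j}d\Lambda_0$ be the usual Cox martingale. For every $\sigma\ge0$,
\begin{equation}\label{key}
I(T_j\ge\sigma)\big\{m_j(t)-h(t,\Lambda_0(\sigma)e^{r_j})\big\}
=\int I(y\ge\sigma)\,(m-h)(t,\Lambda_0(y)e^{r_j})\,dM_j^D(y).
\end{equation}
Membership of a comparison set is decided by survival up to a threshold. By (\ref{key}), a member's centered contribution is a martingale increment after that threshold. On the residual time scale all members reach their thresholds together, so the weights are known before these increments begin.

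\medskip
\noindent{\bf Remark 2.} Conditions (C1)--(C3) are those listed by Wang et al.\ (2024). Condition (C4) supplies the derivatives that appear in their formula for $\Sigma$. It cannot be omitted: the Appendix gives a model satisfying the other five conditions in which the limit law of $n^{1/2}(\widehat\beta-\beta_0)$ has nonzero mean. Given the other conditions, (C4) holds if $m(t,\cdot)$ is continuous or if $r$ has a density.

\medskip
\noindent{\bf Remark 3.} Some condition against ties, such as (C5), is needed for (C3) to make sense. If $Z=A$ and $\eta_0=0$, the comparison sets depend on the sign of $\widehat\eta$, and the fitted averages $\bar X_i$ have no limit in probability. For every covariate distribution, (C5) holds with $\nu=1/2$ for Lebesgue almost every $\eta_0$. Indeed, the integral of $(|z|/|\eta\trans z|)^{1/2}$ over a ball $|\eta|\le K$ is finite and does not depend on $z\ne0$, so Fubini's theorem and Markov's inequality apply. This is the averaging argument of Kaufman (1968).

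\section{Discussion}

The proof takes from the literature the standard expansion of the Cox estimators, which the original outline also uses, and textbook facts about martingales and sample averages. Since the denominators $S_i$ are never expanded, small comparison sets cost only logarithmic factors. Continuous covariates therefore need no separate treatment, and no smoothness is required of the censoring distribution. Apart from boundedness and the fact that it contains $Z$, the form of $X(t)$ plays no role, so a change point or a fixed spline basis is covered as well.

The result has a limitation. By Remark 2 no proof from (C1)--(C3) alone is possible, but we do not claim that our additions are the weakest. The rate in (C5) and the two bounds in (C6) are assumptions of our proof, and we have not shown them to be necessary. Condition (C6) holds, for example, when censoring is independent of the covariates, the visit intensity is bounded, and $\lambda_0$ is bounded away from zero during the visit windows.

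\begin{thebibliography}{99}
\bibitem{ag} {\sc Andersen, P. K. \& Gill, R. D.} (1982). Cox's regression model for counting processes: a large sample study. {\em Annals of Statistics} {\bf 10}, 1100--1120.
\bibitem{ej} {\sc Efron, B. \& Johnstone, I. M.} (1990). Fisher's information in terms of the hazard rate. {\em Annals of Statistics} {\bf 18}, 38--62.
\bibitem{fgl} {\sc Fan, X., Grama, I. \& Liu, Q.} (2015). Exponential inequalities for martingales with applications. {\em Electronic Journal of Probability} {\bf 20}; arXiv:1311.6273.
\bibitem{fh} {\sc Fleming, T. R. \& Harrington, D. P.} (1991). {\em Counting Processes and Survival Analysis}. New York: Wiley.
\bibitem{ka} {\sc Kaufman, R.} (1968). On Hausdorff dimension of projections. {\em Mathematika} {\bf 15}, 153--155.
\bibitem{lc} {\sc Le Cam, L.} (1960). Locally asymptotically normal families of distributions. {\em University of California Publications in Statistics} {\bf 3}, 37--98.
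\bibitem{rw} {\sc Ritov, Y. \& Wellner, J. A.} (1988). Censoring, martingales, and the Cox model. {\em Contemporary Mathematics} {\bf 80}, 191--219.
\bibitem{su} {\sc Sun, L., Song, X., Zhou, J. \& Liu, L.} (2012). Joint analysis of longitudinal data with informative observation times and a dependent terminal event. {\em Journal of the American Statistical Association} {\bf 107}, 688--700.
\bibitem{ts} {\sc Tsiatis, A. A.} (1990). Estimating regression parameters using linear rank tests for censored data. {\em Annals of Statistics} {\bf 18}, 354--372.
\bibitem{vw} {\sc van der Vaart, A. W. \& Wellner, J. A.} (2007). Empirical processes indexed by estimated functions. {\em IMS Lecture Notes--Monograph Series} {\bf 55}, 234--252.
\bibitem{wa} {\sc Wang, X., Zhou, J., Parast, L. \& Greene, T.} (2024). Semiparametric joint modeling to estimate the treatment effect on a longitudinal surrogate with application to chronic kidney disease trials. arXiv:2412.14124.
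\bibitem{zc} {\sc Zeng, D. \& Cai, J.} (2010). A semiparametric additive rate model for recurrent events with an informative terminal event. {\em Biometrika} {\bf 97}, 699--712.
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $K$ is a constant that may change from line to line. Let $\Phi^0_{ij}$ be (\ref{phi}) at $\theta_0=(\eta_0,\Lambda_0)$, and let $E_i$ average over subject $i$ alone. For $j\ne i$, put
$$\pi_i(t)=E_j\Phi^0_{ij},\qquad \bar x_i(t)=E_j(\Phi^0_{ij}X_j)/\pi_i,\qquad a_i(t)=R_i(X_i-\bar x_i),$$
with $1/\pi_i$ read as zero if $\pi_i=0$. The regularity conditions are as follows.
\begin{enumerate}
\item[(C1)] The subjects are independent and identically distributed.
\item[(C2)] $Z$ and $N(\tau)$ are bounded, $Y$ has bounded variation, and $P(T\ge\tau)>0$.
\item[(C3)] $\bA=E\int a_ia_i\trans d\mu_0$ is nonsingular.
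\item[(C4)] For $\mu_0$-almost every $t$, the derivative $h'=\partial h/\partial x$ exists at $(t,\Lambda_0(t)e^r)$ almost surely.
\item[(C5)] For some $\nu\in(0,1]$ and all $u>0$, $P(Z_1\ne Z_2,\ |r_1-r_2|\le u|Z_1-Z_2|)\le Ku^\nu$.
\item[(C6)] $d\mu_0\le K\,d\Lambda_0$ on $[0,\tau]$, and $P(T\ge\tau\mid Z)\ge c_0$ for a constant $c_0>0$.
\end{enumerate}

From now on we measure time by $\Lambda_0$, so that $\Lambda_0(t)=t$ and $d\mu_0\le K\,dt$. This does not change $\widehat\beta$, since intervals on which $\Lambda_0$ is flat contain neither events nor visits.

The bounds in (C2) are understood to be nonrandom, so that $|Y|\le K$. We use the bounds on $Y$ and $N$ in only two ways. First, $m$ and $h$ are bounded on bounded sets. Second, for $\G$-measurable $f$,
\begin{equation}\label{mom}
E\Big\{\int|f|(|dM_j|+dN_j)\Bigm|\G\Big\}\le K\int|f|\,dt,\qquad
E\Big\{\Big|\int f\,dM_j\Big|^2\Bigm|\G\Big\}\le K\int|f|^2dt,
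\end{equation}
the latter by the Cauchy--Schwarz inequality. These facts remain true for Poisson visits and for errors $e(t)$ of bounded variance, which are therefore covered too.

\medskip
\noindent{\bf The Cox expansion.} Let $s^{(0)}(t)=E\{R(t)e^r\}$, $\bar z^D(t)=E\{R(t)e^rZ\}/s^{(0)}(t)$ and $\Omega=E\int(Z-\bar z^D)^{\otimes2}Re^rdt$. If $\Omega$ were singular, (C6) would make a nontrivial linear combination of $Z$ almost surely constant, contradicting (C3). Hence the standard theory applies (Andersen \& Gill, 1982; Fleming \& Harrington, 1991, Chapter 8). In the norm $\|\theta\|=|\eta|+\sup_{[0,\tau]}|\Lambda|$,
\begin{equation}\label{cox}
n^{1/2}(\widehat\theta-\theta_0)=n^{-1/2}\sum_j\psi_j+o_p(1),
\end{equation}
and this converges weakly to a Gaussian limit with continuous paths. The components of $\psi_j$ are
$$\psi_j^\eta=\Omega^{-1}\int(Z_j-\bar z^D)\,dM_j^D,\qquad
\psi_j^\Lambda(t)=\int_0^t\frac{dM_j^D}{s^{(0)}}-\int_0^t\bar z^D(y)\trans dy\ \psi_j^\eta .$$

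\noindent{\bf The influence function.} For a vector $\gamma$, a bounded function $g$ and $i\ne j$, define
\begin{align*}
\kappa_{ij}(t)&=e^{r_i}\{g(t)+t\gamma\trans(Z_i-Z_j)\}-e^{r_j}g(te^{r_i-r_j}),\\
\Gamma(\gamma,g)&=E\int\frac{a_i\Phi^0_{ij}}{\pi_i}\,h'(t,te^{r_i})\,\kappa_{ij}\,d\mu_0,\\
\xi_j^0&=\int a_j\{dM_j-h(t,te^{r_j})d\mu_0\}
-E_i\int\frac{a_i\Phi^0_{ij}}{\pi_i}\{dM_j-h(t,te^{r_i})d\mu_0\},
\end{align*}
and set $\xi_j=\xi_j^0-\Gamma(\psi_j)$. This is the influence function of Wang et al.\ (2024) with their derivatives written out. Their first three terms sum to $\xi^0_j$. Their last term is $-\Gamma(\psi_j)$, with $H_2(u)=\Gamma\{0,I(\cdot\ge u)\}$ and $P_2\gamma=\Gamma(\gamma,-\gamma\trans\int_0^{\cdot}\bar z^Ddy)$. Their derivative in $\Lambda$ must be read as a linear functional, because $\kappa_{ij}(t)$ also involves $g$ at a time later than $t$.

\bigskip
\noindent{\bf Proof of (\ref{key})}

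\noindent Since $h(t,x)=\int_x^\infty m(t,u)e^{x-u}du$, the function $h(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$, with $h'=h-m$ almost everywhere. If $T_j<\sigma$, both sides of (\ref{key}) vanish. Otherwise the right side is $\delta_j(m-h)(t,T_je^{r_j})+h(t,T_je^{r_j})-h(t,\sigma e^{r_j})$, which equals the left side. \hfill$\square$

\bigskip
\noindent{\bf Lemma 1.} {\it Let $\rho_1,\dots,\rho_J$ be martingales, possibly in different filtrations, that start at zero, have paths of finite variation, and have jumps of size at most $1/(2\lambda)$. Let $[\rho_l]$ be the sum of the squared jumps of $\rho_l$. With probability at least $1-2/n$, $\sup|\rho_l|\le\lambda[\rho_l]+\lambda^{-1}\log(nJ)$ for all $l$.}

\medskip
\noindent{\it Proof.} For $|z|\le1/2$ we have $e^{-z^2}\le(1+z)e^{-z}$. So $\exp(\lambda\rho_l-\lambda^2[\rho_l])$ is at most the stochastic exponential $e^{\lambda\rho_l}\prod(1+\lambda\Delta\rho_l)e^{-\lambda\Delta\rho_l}$. This is a nonnegative local martingale starting at one, and the probability that it ever exceeds $nJ$ is at most $1/(nJ)$. Apply the same bound to $-\rho_l$ and sum over $l$. \hfill$\square$

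\bigskip
\noindent{\bf Proof of Theorem 1}

\medskip
\noindent{\it Step 1. Rounding the Cox estimators.}
Divide $[0,\tau]$ into $k=\lceil\log^7n\rceil$ equal cells. Let $\Lambda_n$ be the Breslow estimator computed at $\eta_0$, so that $d\widehat\Lambda/d\Lambda_n=1+O_p(n^{-1/2})$ uniformly. Stop $\Lambda_n(t)-t$ when fewer than $c_0n/2$ subjects remain at risk; with probability tending to one this does not happen before $\tau$. The stopped process is a martingale with jumps at most $K/n$. By (\ref{cox}), the cells have $\Lambda_n$-mass $O_p(1/k)$ uniformly, so the squared jumps in each total $O_p\{1/(nk)\}$. Lemma 1 with $\lambda=(nk)^{1/2}$ shows that the largest oscillation of $\Lambda_n(t)-t$ over a cell is $O_p\{(nk)^{-1/2}\log n\}$. The same bound follows for $\widehat\Lambda(t)-t$.

Round $\widehat\Lambda$ at the cell endpoints to multiples of $1/n$, interpolate linearly, and continue with slope one outside $[0,\tau]$. Call the result $\Lambda^*$. Next, classify the vectors $\eta$ with $|\eta-\eta_0|\le1$ by the signs of all $\eta\trans(Z_i-Z_j)$ and by the grid cube of side $1/n$ containing them. Since the dimension is fixed, there are at most $n^K$ classes. Fix a representative of each, and let $\eta^*$ represent $\widehat\eta$. Let $\Theta_n$ consist of all possible pairs $(\eta^*,\Lambda^*)$ with slopes in $[1/2,2]$. This set depends only on the covariates. With probability tending to one, $\theta^*=(\eta^*,\Lambda^*)$ satisfies
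\begin{equation}\label{net}
\theta^*\in\Theta_n,\qquad\log|\Theta_n|\le K\log^8n,\qquad
\|\theta^*-\widehat\theta\|\le\epsilon:=n^{-1/2}\log^{-2}n .
\end{equation}
We work on this event, and a star denotes evaluation at $\theta^*$.

The sets $B_i^*(t)$, $t\in\mathbb R$, decrease in $t$. Because $\eta^*$ and $\widehat\eta$ order the subjects identically, both $\widehat B_i(t)$ and $B_i^*(t)$ lie between $B_i^*(t+K\epsilon)$ and $B_i^*(t-K\epsilon)$. When $R_i(t)=1$, both also contain $i$. With $s_i=1\vee S_i^*$, the uniform distributions on them then differ in total variation by at most
$$1-\frac{s_i(t+K\epsilon)}{s_i(t-K\epsilon)}\le\log s_i(t-K\epsilon)-\log s_i(t+K\epsilon).$$
A constant multiple of this bounds $\sum_j|\widehat b_{ij}-b^*_{ij}|$. Its integral telescopes, and $1\le s_i\le n$, so
\begin{equation}\label{round}
\sum_{i,j}\int|\widehat b_{ij}-b_{ij}^*|\,dt\le Kn\epsilon\log n=o(n^{1/2}).
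\end{equation}
By (\ref{mom}), $U(\widehat\theta)=U(\theta^*)+o_p(n^{1/2})$.

\medskip
\noindent{\it Step 2. Crude bounds on the weights.}
Define the limiting weights by $b^0_{ii}=a_i$, $b^0_{ij}=-a_i\Phi^0_{ij}/(n\pi_i)$ for $j\ne i$, and $w_j=a_j-E_i(a_i\Phi^0_{ij}/\pi_i)$. We show that
\begin{gather}
\sum_{i,j}\int|b^*_{ij}-b^0_{ij}|\,dt+\sum_j\int|W_j^*-w_j|\,dt=O_p(n^{1-\nu/4}),\label{lone}\\
\sup_{j,t}\sum_i|b^*_{ij}(t)|=O_p(\log^2n),\qquad E\int|w_j|^2dt<\infty.\label{size}
\end{gather}

Let $F_x(s)=P(Te^r\ge x,\ r\le s)$, so that $\pi_i(t)=F_x(r_i)$ at $x=te^{r_i}$. As for any subdistribution function, $P\{Te^r\ge x,\ F_x(r)\le u\}\le u$. Changing variables from $t$ to $x$ gives $\int P(R_i=1,\ \pi_i\le u)\,dt\le Ku$. Since $\sum_j|b^*_{ij}|\le KR_i$ and $E_j(\Phi^0_{ij}/\pi_i)\le1$, the terms with $\pi_i\le u$, including those inside $w_j$, contribute $O_p(nu)$ to (\ref{lone}).

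When $\pi_i>u$, subtracting the ratios gives $\sum_j|b^*_{ij}-b^0_{ij}|\le Kd_i/u$, where
$$d_i=\frac1n+\frac1n\sum_j|\Phi^*_{ij}-\Phi^0_{ij}|
+\Big|\frac1n\sum_j\Phi^0_{ij}-\pi_i\Big|+\Big|\frac1n\sum_j\Phi^0_{ij}X_j-\pi_i\bar x_i\Big|.$$
The last two terms have mean $O(n^{-1/2})$. By (C5) and (\ref{cox}), a fraction $O_p(n^{-\nu/2})$ of the pairs $(i,j)$ are ordered differently by $\eta^*$ and $\eta_0$. For any other pair, $\Phi^*_{ij}\ne\Phi^0_{ij}$ requires $|t-T_je^{r_j-r_i}|\le K\|\theta^*-\theta_0\|$. Hence $\sum_i\int d_i\,dt=O_p(n^{1-\nu/2})$. Finally, given subject $j$, the terms $b^0_{ij}I(\pi_i>u)$, $i\ne j$, are independent and bounded by $K/(nu)$. Their sum thus differs from the corresponding part of $w_j$ by at most $Kn^{-1/2}/u$ in mean. Taking $u=n^{-\nu/4}$ proves (\ref{lone}).

Both parts of (\ref{size}) follow from one observation: if $j\in B_i(t)$, then $B_i(t)$ contains every subject with $T=\tau$ whose score lies between those of $j$ and $i$. List the subjects by their $\eta^*$-scores, breaking ties by index. There are at most $n^K$ possible lists given the covariates. By (C6), the probability that some $\ell$ consecutive subjects all have $T<\tau$ is at most $n^{K+1}(1-c_0)^\ell$. Choose $\ell=O(\log n)$ so that this tends to zero. Off that event, if $j\in B_i^*(t)$ and $i$ is the $l$th subject with score at least that of $j$, then $S_i^*\ge1\vee\lfloor l/\ell\rfloor\ge l/(2\ell)$. Summing $2\ell/l$ over $l\le n$ gives the first bound. For the second, take distinct $i,j,l$. Then
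$$E\Big(E_i\frac{\Phi^0_{ij}}{\pi_i}\Big)^2
\le2E\frac{I(r_i\le r_l)\Phi^0_{ij}\Phi^0_{lj}}{\pi_i\pi_l}
\le2E\frac{I(r_i\le r_l,\ \tau e^{r_i}\ge te^{r_l})}{\pi_l}\le\frac2{c_0},$$
where we averaged first over $j$, and then over $i$ using (C6).

\medskip
\noindent{\it Step 3. The martingale.}
We treat one coordinate of $U$ at a time. For a function $f(t,y)$, put
\begin{equation}\label{I}
\I_j(f)=\int f(t,T_j)\{dM_j(t)-m_j(t)d\mu_0(t)\}
+\iint f(t,y)(m-h)(t,ye^{r_j})\,d\mu_0(t)\,dM_j^D(y).
\end{equation}
If $f(t,y)=b(t)I\{y\ge\sigma(t)\}$, then (\ref{key}) gives
\begin{equation}\label{step}
\I_j(f)=\int b\,I(T_j\ge\sigma)\{dM_j-h(t,\sigma e^{r_j})d\mu_0\}.
\end{equation}
Condition on the covariates and fix $\theta\in\Theta_n$. Define $\sigma_{ij}(t)$ by $\Lambda(\sigma_{ij})e^{\eta\trans Z_j}=\Lambda(t)e^{\eta\trans Z_i}$, and note that $b_{ij}=0$ unless $T_j\ge\sigma_{ij}$. Let $W_j(t,y)=\sum_ib_{ij}(t)I\{y\ge\sigma_{ij}(t)\}$, so that $W_j(t,T_j)=W_j(t)$. Let $w_j(t,y)$ be $w_j(t)$ with $T_j$ replaced by $y$. Summing or averaging (\ref{step}) over $i$, and using $\sum_jb_{ij}=0$, we obtain the exact formulas
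\begin{equation}\label{exact}
U(\theta)=\sum_j\I_j(W_j)+\sum_{i,j}\int b_{ij}q_{ij}\,d\mu_0,\qquad\xi_j^0=\I_j(w_j),
\end{equation}
where $q_{ij}(t)=h(t,\sigma_{ij}e^{r_j})-h(t,te^{r_i})$.

Now follow subject $j$ on the clock $x=\Lambda(y)e^{\eta\trans Z_j}$, and let $\mathcal F_x$ contain the covariates and all events and censorings up to clock time $x$. The subjects are independent and the clocks are deterministic, so the time-changed $M_j^D$ are $\mathcal F_x$-martingales. Besides the covariates, $b_{ij}(t)$ depends only on which subjects are at risk at clock time $\Lambda(t)e^{\eta\trans Z_i}$. This is the moment at which subject $j$ reaches $\sigma_{ij}(t)$. {\it Hence $W_j(t,y)$ is predictable.} So is $w_j(t,y)$, which depends only on $(t,y,Z_j)$.

Let $\chi$ truncate a number to $[-L,L]$, where $L=\log^3n$, and let $f_j=\chi W_j-\chi w_j$. By (\ref{lone}),
$$Q:=\sum_j\int f_j^*(t,T_j)^2dt\le2L\sum_j\int|W_j^*-w_j|\,dt=O_p(Ln^{1-\nu/4}).$$
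Split $\sum_j\I_j(f_j)$ into the two parts shown in (\ref{I}). At $\theta^*$, the first part is, given $\G$, a sum of independent centered terms. Its conditional variance is at most $KQ$ by (\ref{mom}), so it is $o_p(n^{1/2})$. For each $\theta\in\Theta_n$, the second part is the final value of a martingale $\rho_\theta$. Almost surely no two subjects have events at the same clock time, so the jumps are at most $KL$, and $[\rho_{\theta^*}]\le KQ$. Lemma 1 with $\lambda=n^{-1/2}\log^9n$, together with (\ref{net}), gives with probability tending to one
$$|\rho_{\theta^*}|\le K\lambda Q+Kn^{1/2}/\log n=o_p(n^{1/2}).$$

It remains to remove the truncation. By (\ref{size}), $\chi W_j^*=W_j^*$ for all $j,t,y$ with probability tending to one. The terms $\I_j(w_j-\chi w_j)$ are independent and centered. By (\ref{mom}) and the martingale isometry, their variance is at most $KE\int\{w_j(t)-\chi w_j(t)\}^2dt$, which tends to zero by (\ref{size}). The same reasoning shows that $\xi_j^0$ has mean zero and finite variance. Therefore
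\begin{equation}\label{centered}
\sum_j\I_j(W_j^*)=\sum_j\xi_j^0+o_p(n^{1/2}).
\end{equation}

\noindent{\it Step 4. The drift.}
Take $(\gamma,g)=n^{1/2}(\theta^*-\theta_0)$, which is $O_p(1)$. The equation defining $\sigma^*_{ij}$ reads
$$\{\sigma^*_{ij}+n^{-1/2}g(\sigma^*_{ij})\}e^{r_j}
=\{t+n^{-1/2}g(t)\}e^{r_i}\exp\{n^{-1/2}\gamma\trans(Z_i-Z_j)\}.$$
Since $g$ has slopes $O_p(k)$, it follows that, uniformly in $i,j,t$,
\begin{equation}\label{sigma}
n^{1/2}(\sigma^*_{ij}e^{r_j}-te^{r_i})=\kappa_{ij}(t)+o_p(1).
\end{equation}
Thus $q^*_{ij}=O_p(n^{-1/2})$ uniformly, and (\ref{lone}) lets us replace $b^*_{ij}$ by $b^0_{ij}$ in the last sum of (\ref{exact}). With Step 1 and (\ref{centered}), and so far without (C4), we have
\begin{equation}\label{pre}
U(\widehat\theta)=\sum_j\xi_j^0+\sum_{i\ne j}\int b^0_{ij}q^*_{ij}\,d\mu_0+o_p(n^{1/2}).
\end{equation}

Let $\omega_n(t,Z_i)$ be the supremum of the distance between $h'(t,te^{r_i})$ and the difference quotients of $h(t,\cdot)$ at $te^{r_i}$ with step at most $n^{-1/4}$. By (C4) and bounded convergence, $En^{-1}\sum_{i,j}\int|b^0_{ij}|\omega_n\,d\mu_0\le KE\int\omega_n\,d\mu_0\to0$. By (\ref{sigma}), the double sum in (\ref{pre}) is therefore $-n^{1/2}\{\Gamma_n(\gamma,g)+o_p(1)\}$, where
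$$\Gamma_n(\gamma,g)=\frac1{n^2}\sum_{i\ne j}\int\frac{a_i\Phi^0_{ij}}{\pi_i}\,h'(t,te^{r_i})\,\kappa_{ij}\,d\mu_0 .$$
The linear maps $\Gamma_n$ have norm $O_p(1)$. At each fixed argument they converge to the bounded linear map $\Gamma$, by the law of large numbers for $U$-statistics with an integrable kernel. By the weak convergence in (\ref{cox}) and by (\ref{net}), $(\gamma,g)$ lies within any prescribed distance of a suitable fixed finite set, with limiting probability as close to one as we wish. Hence
$$\Gamma_n(\gamma,g)=\Gamma(\gamma,g)+o_p(1)=n^{-1/2}\sum_j\Gamma(\psi_j)+o_p(1).$$
The $\Gamma(\psi_j)$ are bounded and centered, and $U(\widehat\theta)=\sum_j\xi_j+o_p(n^{1/2})$.

Finally, (\ref{mom}), (\ref{round}) and (\ref{lone}) give
\begin{equation}\label{An}
\frac1n\sum_j\int\widehat W_jX_j\trans dN_j=\frac1n\sum_j\int w_jX_j\trans dN_j+o_p(1)
\stackrel{p}{\longrightarrow}E\int a_i(X_i-\bar x_i)\trans d\mu_0=\bA .
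\end{equation}
The theorem follows from (\ref{closed}), (C3) and the central limit theorem. \hfill$\square$

\bigskip
\noindent{\bf The counterexample of Remark 2}

\noindent Let $Z=A$ be Bernoulli$(1/2)$, $\eta_0=\log2$, $\Lambda_0(t)=t$ and $C=\tau=3$. Give each subject one visit, uniform on $(0,1)$. Take $v=\zeta$, $\alpha_0(t,v)=I(v\ge2t)$ and $e(\cdot)=0$. For $t<1$, we have $a_i=0$ for a control and $a_i=R_i(1,t)\trans/2$ for a treated subject. So $\bA=\frac18\int_0^1e^{-2t}(1,t)\trans(1,t)\,dt$ is nonsingular, and all conditions except (C4) hold. In particular, (\ref{sigma}), (\ref{pre}) and (\ref{An}) apply.

Here $h(t,x)=\min(1,e^{x-2t})$, which has a corner at $x=2t$. Only pairs with $i$ treated and $j$ a control contribute to the double sum in (\ref{pre}). For these, (\ref{sigma}) gives $n^{1/2}q^*_{ij}=\min\{\kappa(t),0\}+o_p(1)$, where $\kappa(t)=2g(t)+2t\gamma-g(2t)$. By the law of large numbers,
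$$n^{-1/2}U(\widehat\theta)=n^{-1/2}\sum_j\xi_j^0
+\frac18\int_0^1e^{-2t}(1,t)\trans\max\{-\kappa(t),0\}\,dt+o_p(1).$$
The two terms converge jointly in distribution, and the limit of the first is centered. By (\ref{cox}), the limit of $\kappa(t)$ is a centered normal variable. Its variance is positive for $t>0$, because $\int_t^{2t}dM_j^D/s^{(0)}$ is uncorrelated with both $\psi_j^\eta$ and $\int_0^tdM_j^D/s^{(0)}$. The limit of the second term thus has positive mean in each coordinate. By (\ref{closed}) and (\ref{An}), the limit law of $n^{1/2}(\widehat\beta-\beta_0)$ has nonzero mean. \hfill$\square$

\end{document}
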